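# Any-Witness Feasibility: The Instance-Wise Sample Complexity of Finding All ε-Good Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-armed bandit experiment is often run to shortlist every arm whose mean is within ε of the unknown best. The cost of this task is understood as the error probability δ tends to zero. At moderate confidence, however, the known upper and lower bounds differ by a factor polynomial in the number of arms $K$. We close this gap for Gaussian arms. We give an explicit formula for the optimal expected sample size, up to universal constants, for every instance and every $\delta\le0.1$, in both the additive and the multiplicative problem. Our starting point is an idea from bandits with cost subsidy: any sufficiently good arm can disqualify a bad one, so a lower bound must perturb all such arms jointly. We sharpen this joint bound so that it also charges for finding one of these arms, and we match it with an algorithm called Any-Witness Feasibility (AWF). A version of AWF with no knowledge of the instance is optimal up to a factor $\log K$ and an iterated logarithm. We prove that the factor $\log K$ is unavoidable.

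## 1 Introduction

In pure exploration, a learner samples $K$ unknown reward distributions, called arms, until it can answer a question about their means. The classical question asks for the best arm. A screening experiment usually needs more. For example, a laboratory may want to advance every compound whose potency is close to that of the best one, without knowing how many there are or how potent the best one is.

**The all-ε framework:** Mason et al. [2] formalized this task. An arm is *good* if its mean is at least $\mu^*-\varepsilon$ (additive version) or $(1-\varepsilon)\mu^*$ (multiplicative version), where $\mu^*$ is the largest mean. The learner must return exactly the good arms with probability at least $1-\delta$. The threshold is therefore unknown and must be learned along with the classification.

**Gaps and challenges in prior work:** Al Marjani et al. [3] determined the sample complexity as $\delta\to0$. But Mason et al. had identified a further cost, independent of δ, that can exceed the asymptotic term by a factor $K$. Sort the means as $\mu_1\ge\dots\ge\mu_K$, and let β be the distance from the best bad arm to the threshold. In the additive version, the δ-independent terms in the lower bound of [3] and the upper bound of [2] have orders

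$$
\frac1{m^3}\sum_{i=1}^K\frac1{(\mu_1+\beta-\mu_i)^2}
\qquad\text{and}\qquad
\sum_{i\text{ bad}}\frac K{(\mu_1-\varepsilon-\mu_i)^2}, \tag{1}
$$

where $m$ counts the arms within β of the best. When many arms are nearly best, the resulting bounds can differ by a factor of order $K$. To our knowledge, the true complexity in this case has remained open.

We approach it through the work of Juneja, Joe-Wong and Yağan [1] on regret in bandits with cost subsidy. They observe that the hardest infeasible arm can be disqualified by any member of a set of high arms. Accordingly, their lower bound lowers this entire set at once, and their algorithm skips best-arm identification. They seek one cheapest feasible arm and do not consider recovering the feasible set. We call the high arms *witnesses*, and we show that the missing term in the all-ε problem is the optimal trade-off between finding a witness and using it.

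**Our contributions** are organized as follows. Section 2 gives three instance-wise lower bounds and a lower bound on the price of adaptation. Section 3 presents AWF and shows that the sum of the three bounds is the sample complexity up to universal constants. Section 4 evaluates the formula on two instances. Sections 5 and 6 discuss related and future work. Full proofs are in the appendices.

## 2 Theoretical Framework and Lower Bounds

**Sample complexity:** There are $K\ge2$ arms with independent unit-variance Gaussian rewards. We treat two versions together:

- *Additive:* $f(x)=x-\varepsilon$ with $\varepsilon\in(0,1]$, and the means are real.
- *Multiplicative:* $f(x)=(1-\varepsilon)x$ with $\varepsilon\in(0,1/2]$, and the means are positive.

For a mean vector λ, the correct answer is $\{i:\lambda_i\ge f(\max_k\lambda_k)\}$. We call λ *regular* if no mean equals this threshold. An algorithm is *δ-correct* if it returns a wrong answer with probability at most δ on every instance, and stops almost surely on every regular instance. The error bound on regular instances already implies the one on irregular instances, by continuity.

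Let τ be the number of pulls. Following [4], we average over relabelings π of the arms:

$$
\mathcal L(\mu,\delta)=\inf_{\delta\text{-correct algorithms}}\ \frac1{K!}\sum_\pi \mathbb E_{\pi\mu}[\tau].
$$

An algorithm in this infimum may be tuned to μ, but it must be correct everywhere. Throughout, $\delta\le0.1$, and $\mu\in(0,1]^K$ is regular and sorted decreasingly, with good arms $1,\dots,g$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 2.1 (Entropy-weighted cost).** Let $t$ be a finite vector with entries in $[1,\infty)$. The *level* of an entry $x$ is $r(x)=\lfloor\log_4x\rfloor$. Let $h_r$ be the sum of the entries of level $r$, and put

$$
H(t)=\sum_it_i,\qquad \Phi(t)=\sum_{r:h_r>0}h_r\log\frac{eH(t)}{h_r},\qquad \Psi_\delta(t)=H(t)\log\frac1\delta+\Phi(t).
$$

All three vanish on the empty vector. The quantity $\Phi/H-1$ is the gap entropy of [4].

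**Definition 2.2 (Witnesses and gaps).** If $g\ge2$, put

$$
a_i^-=(\mu_i-f(\mu_1))^{-2},\qquad a_i^+=(f^{-1}(\mu_g)-\mu_i)^{-2}\qquad(i\le g).
$$

If $g=1$, both vectors are empty. If $g<K$, let $\gamma=f^{-1}(\mu_{g+1})$. The *witnesses* are $\mathcal W=\{j:\mu_j>\gamma\}\subseteq\{1,\dots,g\}$. For $j\in\mathcal W$, put $\Delta_j=\mu_j-\gamma$ and

$$
d^j_i=(f(\mu_j)-\mu_i)^{-2}\quad(i>g),\qquad w^j_i=\max\{\Delta_j,\gamma-\mu_i\}^{-2}\quad(i\le K).
$$

For $g<K$, also put

$$
b_i=\max_{1\le m\le K-g}\frac{\log(1+m)}{(\mu_i-\mu_{g+m})^2}\quad(i\le g),\qquad
b_i=\max_{1\le m\le g}\frac{\log(1+m)}{(\mu_{g+1-m}-\mu_i)^2}\quad(i>g).
$$

**Lower bounds for the all-ε problem:** The first bound is the cost of showing that no good arm disqualifies another. The second is the cost of separating the two classes. The third is the cost of disqualifying the bad arms. When $g=K$, we set $T_{\rm sort}=T_{\rm joint}=0$.

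**Theorem 2.3 (Lower bound for good arms).** $\mathcal L(\mu,\delta)\ge c\,T_{\rm good}$, where $T_{\rm good}=\Psi_\delta(a^-)+\Psi_\delta(a^+)$.

**Theorem 2.4 (Lower bound for sorting).** $\mathcal L(\mu,\delta)\ge c\,T_{\rm sort}$, where $T_{\rm sort}=\sum_{i=1}^Kb_i$.

**Theorem 2.5 (Joint lower bound).** $\mathcal L(\mu,\delta)\ge c\,T_{\rm joint}$, where

$$
T_{\rm joint}=\min_{j\in\mathcal W}\left\{\Psi_\delta(d^j)+\frac{\Phi(w^j)}j\right\}.
$$

**Proof sketch for Theorem 2.5:** Lowering all witnesses to γ, as in [1], gives $\sum_{j\in\mathcal W}\Delta_j^2\,\mathbb E[N_j]\ge c\log(1/\delta)$, where $N_j$ counts the pulls of arm $j$. This inequality can be met by sampling only the best arm, so it does not charge for search.

We instead lower the top $J$ witnesses, and then put each one back at a random position in its own group of lowered arms. Averaging over positions weakens the evidence from lightly sampled arms. Heavily sampled arms are expensive, because the learner cannot sample one without also screening the others. As a result, a budget below $c\min_{j\le J}\Phi(w^j)/j$ cannot detect the change. The learner must then disqualify the bad arms using witness $J+1$, which costs $\Psi_\delta(d^{J+1})$.

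The same argument shows that no single algorithm attains $\mathcal L$ on all instances.

**Theorem 2.6 (Price of adaptation).** Let $\varepsilon=1/2$ and $K\ge\max\{8,\log^2(1/\delta)\}$. For every δ-correct algorithm there is an instance with $\mathcal L(\mu,\delta)\le CK^3$ on which its expected sample size, averaged over relabelings, is at least $cK^3\log K$.

**Takeaways from lower bounds:** A high witness disqualifies bad arms quickly but is hard to find. Settling for any of the top $j$ divides the search cost by $j$. The search term does not involve δ, so an algorithm should search at constant confidence and reserve high confidence for checking its answer.

## 3 Any-Witness Feasibility

AWF has a *tuned* version, which knows the target means but not their labels, and a *blind* version, which knows only $K$, $f$ and δ. Both are δ-correct on all instances. Appendix C specifies the subroutines.

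> **Algorithm 1: Any-Witness Feasibility.** For trials $\ell=1,2,\dots$, using fresh samples and a fixed sample limit for each trial:
>
> 1. Nominate a witness by running elimination on a random subsample of the arms.
> 2. Form a tentative good set $\widehat G$.
> 3. Check that the nominee disqualifies every arm outside $\widehat G$.
> 4. Check that no arm of $\widehat G$ disqualifies another.
> 5. If all checks pass, return $\widehat G$.

**Finding a witness:** A subsample of about $K/j$ arms is likely to contain one of the top $j$. Tuned AWF uses the $j$ that attains $T_{\rm joint}$. Blind AWF tries $O(\log K)$ subsample sizes and keeps an approximately best nominee.

**Determining feasibility and infeasibility:** Once $\widehat G$ and the nominee are fixed, a wrong answer requires one particular false check to pass. Tuned AWF therefore needs no union bound over arms at confidence δ. It needs one only when forming $\widehat G$, at constant confidence, and this produces $T_{\rm sort}$.

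**Theorem 3.1 (Instance-wise sample complexity).** Let $T=T_{\rm good}+T_{\rm sort}+T_{\rm joint}$. Tuned AWF is δ-correct and has $\mathbb E[\tau]\le CT$ on every relabeling of μ. Consequently,

$$
c\,T\le\mathcal L(\mu,\delta)\le C\,T .
$$

**Theorem 3.2 (One algorithm for all instances).** Let $M_j=H(a^-)+H(a^+)+H(d^j)$. Blind AWF is δ-correct and satisfies

$$
\mathbb E_\mu[\tau]\le C\min_{j\in\mathcal W}\left\{M_j\log\frac{K\log(3M_j)}\delta+\log K\cdot\frac{\Phi(w^j)}j\right\}.
$$

If $g=K$, the minimum is dropped and $d^j,w^j$ are empty. In particular, $\mathbb E_\mu[\tau]\le C(\log K+\log\log(3T))\,\mathcal L(\mu,\delta)$.

**Comparison with lower bounds:** Theorem 3.1 holds uniformly in $K$, ε, δ and the gaps, and it allows tied means. On instances with $T\le e^{CK}$, Theorems 2.6 and 3.2 show that the worst-case price of not knowing the instance is $\Theta(\log K)$.

**Bounds compared to prior work:** With $m$ equal witnesses, the search cost scales as $1/m$. The lower bound in (1) scales as $1/m^3$, and the upper bound in (1) does not improve with $m$.

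## 4 Worked Instances

The following are evaluations of Theorem 3.1, not simulations. Both use the additive version with $\varepsilon=1/2$ and large $K$.

**Both earlier bounds are polynomially loose.** Give $m=\lfloor\sqrt K\rfloor$ arms mean $1$, one arm mean $1/2-1/K$, and all other arms mean $1-2/K$. At $\delta=0.1$ the orders are as follows.

| Lower bounds of [2, 3] | $\mathcal L(\mu,\delta)$ | Upper bound of [2] |
|---|---|---|
| $K^2$ | $K^{5/2}$ | $K^3$ |

**The right witness depends on δ.** Give one arm mean $3/4+1/K$, one arm mean $1/4$, and all other arms mean $3/4+K^{-5/4}$. The relevant choices are $j=1$ and $j=K-1$, and

$$
\mathcal L(\mu,\delta)\asymp K^2\min\{K+\log(1/\delta),\ \sqrt K\log(1/\delta)\}.
$$

Hence no formula $A(\mu)\log(1/\delta)+A'(\mu)$ with nonnegative coefficients is tight up to constants. The limit $\delta\to0$ forces $A=O(K^2)$, and $\delta=0.1$ forces $A'=O(K^{5/2})$. Yet $\mathcal L\asymp K^3$ when $\log(1/\delta)=\sqrt K$.

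## 5 Related Work

**Thresholds relative to the best arm:** The closest works are [2, 3]. The alternative that lowers all witnesses underlies the joint bound of [1], and it also occurs in the asymptotic program of [3]. Lemmas B.4 and B.5 turn this alternative into a tight bound at a finite budget.

**Known thresholds:** Kaufmann et al. [12] aggregate evidence across arms to test an extreme mean. Katz-Samuels and Jamieson [10] use random subsamples to find one of many good arms. For finding one arm above a known threshold, Li and Cheung [11] obtain a trade-off over the rank $j$ up to polylogarithmic factors. Their lower bound uses the arm that the algorithm returns, whereas an all-ε algorithm never has to name a witness. Lemma B.1 is a version of their swapping argument without the logarithmic loss.

**Instance-wise identification:** Gap entropy is due to Chen and Li [4], whose conjecture for best-arm identification was proved by Aronow et al. [5]; see also [6]. Lemma B.2 borrows the common reference instance of [5] and extends the argument to events of small probability. Terms like $T_{\rm sort}$ appear in the top-$k$ bounds of [8, 9], and altering only an arm's first samples is the simulator technique of [9]. Our search routine uses the error allocation of [7, 5]. The separation of exploration from verification follows Karnin [13].

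## 6 Conclusions and Future Work

We determined the instance-wise sample complexity of finding all ε-good Gaussian arms up to universal constants, and we showed that adaptation can cost a factor $\log K$. The constants are not optimized. The iterated logarithm in Theorem 3.2 multiplies all of $M_j$, and we leave open whether it can be confined to the smallest gap. Lower bounds for other reward families also remain open.

## A Mathematical Preliminaries

By Gibbs' inequality,

$$
\Phi(t)=\min\Big\{\sum_it_i\log\frac e{q_{r(t_i)}}\ :\ q\ge0,\ \sum_rq_r\le1\Big\}, \tag{2}
$$

and the optimal weights are $q_r=h_r/H(t)$.

**Lemma A.1 (Approximate monotonicity).** Let $a\ge1$. Suppose that ψ is an at most two-to-one map of indices with $t_i\le a\,t'_{\psi(i)}$ for all $i$. Then $\Phi(t)\le64a\,\Phi(t')$ and $\Psi_\delta(t)\le64a\,\Psi_\delta(t')$.

*Proof.* Let $s=\lceil\log_4a\rceil$ and let $q$ be optimal for $t'$. The weights $\tilde q_r=\sum_{r'\ge r-s}q_{r'}2^{-(r'+s-r)-1}$ sum to at most one. Fix $i$, and put $r'=r(t'_{\psi(i)})$ and $k=r'+s-r(t_i)\ge0$. Then

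$$
t_i\le16a\,4^{-k}t'_{\psi(i)},\qquad \log(e/\tilde q_{r(t_i)})\le(k+2)\log(e/q_{r'}).
$$

Since $(k+2)4^{-k}\le2$, the first claim follows from (2). The second follows because $H(t)\le2aH(t')$. ∎

### A.1 Preliminaries for Lower Bound Analysis

Consider a history stopped at a bounded stopping time, under two Gaussian environments. By the chain rule, the divergence $D$ between its two laws is half the expected sum, under the first environment, of the squared mean differences over the observed rewards. An event with probabilities $p$ and $p'$ satisfies $\mathrm{kl}(p,p')\le D$; see [14, Lemma 1]. We use the consequences

$$
p'\ge pe^{-1-D/p},\qquad p'\le2p+2D,\qquad|p-p'|\le\sqrt{D/2},\qquad p\log\tfrac1{p'}\le D+\log2. \tag{3}
$$

The first two follow from $\mathrm{kl}(p,p')\ge p\log(p/p')-p+p'\ge(\sqrt p-\sqrt{p'})^2$. The third is Pinsker's inequality, and it shows that these probabilities are continuous in the means. We also use $\int(\sqrt{dP}-\sqrt{dP'})^2\le D$.

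For a Brownian motion $W$ and a stopping time σ, the Burkholder–Davis–Gundy inequality [15, Chapter IV] gives $\mathbb E\sup_{u\le\sigma}W(u)^4\le C\,\mathbb E\sigma^2$.

### A.2 Preliminaries for Upper Bound Analysis

Let $S$ be a list of arms and $\eta\in(0,1]$. Median elimination $\mathrm{ME}(S,\eta)$ uses at most $C|S|/\eta^2$ pulls and, with probability at least $0.99$, returns an arm within η of the best in $S$ [16]. The proof uses only Hoeffding's tail bound, so it applies to Gaussian rewards.

An *upward exit* with period $n$ and height $x$ inspects an arm's running average after $n,2n,3n,\dots$ pulls. It fires when the average is at least $x$. Downward exits are defined symmetrically.

**Lemma A.2.** Let $y>0$ and $ny^2\ge2$. If the arm's mean is at most $x-y$, the upward exit ever fires with probability at most $2e^{-ny^2/2}$. If the mean is at least $x+y$, its expected firing time is at most $2n$.

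*Proof.* The $k$-th inspection errs with probability at most $e^{-kny^2/2}$. Sum the geometric series. ∎

## B Lower Bound Proofs

Fix a δ-correct algorithm whose expected sample size on μ, averaged over relabelings, is $L<\infty$. Precede it by a uniformly random relabeling. It is then *symmetric*, meaning that permuting the arms permutes the law of its run, and $\mathbb E_\mu\tau=L$.

Truncate it after $B=\lfloor10L\rfloor$ pulls, and let $N_i$ be the number of pulls of arm $i$ in the truncated run. Under μ it answers within the budget with probability at least $0.9$, and it does so correctly with probability at least $0.8$. It suffices to bound $B$ from below. The lemmas below hold for any truncation level $B$. Given an instance, write $m_i(u)=\mathbb E\min\{N_i,u\}$.

### B.1 The Cost of Sampling One Arm

**Lemma B.1.** On any instance ν, if $u\ge1$ and $u(\nu_i-\nu_k)^2\le1$, then $m_i(u)\le64\,m_k(u)$.

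*Proof.* Assume $i\ne k$ and let $v=\lceil u/16\rceil$. Stop the run as soon as one of the two arms is selected for the $v$-th time, before that reward is seen. Let $Y_i,Y_k\le v$ count their selections, and put $y=\mathbb E[Y_i+Y_k]$.

Let $P'$ be the law with the two means exchanged, and let $D$ be the divergence from $P$ to $P'$. If $v=1$, then $D=0$. Otherwise $v\le u/8$. In both cases $vD\le y/16$. Symmetry gives $\mathbb E'Y_i=\mathbb EY_k$, so by Cauchy–Schwarz,

$$
(\mathbb EY_i-\mathbb EY_k)^2\le\int Y_i^2(\sqrt{dP}+\sqrt{dP'})^2\int(\sqrt{dP}-\sqrt{dP'})^2\le2vyD\le y^2/8.
$$

Thus $\mathbb EY_k\ge y/4$. Since $\min\{N_i,v\}\le Y_i+Y_k$ and $Y_k\le\min\{N_k,v\}$, we obtain $m_i(u)\le16m_i(v)\le64m_k(v)\le64m_k(u)$. ∎

**Lemma B.2.** Fix $\nu\in(0,1]^K$ and an arm $o$. Put $t_i=(\nu_i-\nu_o)^{-2}\in[1,\infty]$. Define $\omega(0)=0$ and $\omega(n)=\Phi\big((\min\{n,t_i\})_{i\le K}\big)$ for $n\ge1$. Then $\mathbb E_\nu\,\omega(N_o)\le CB$.

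*Proof.* We may assume $\mathbb EN_o>0$. Lemma B.1 gives

$$
\mathbb E\sum_i\min\{N_o,t_i\}\le64B. \tag{4}
$$

Consider the levels $r$ that contain a finite $t_i$, and let $h_r$ be the sum of the entries at level $r$. Choose an arm $i(r)$ of level $r$ that minimizes $\mathbb EN_i/t_i$, and call the minimum $x_r$. The function $\varphi(u)=m_o(u)/u$ is nonincreasing. Put $\varphi_r=\varphi(t_{i(r)})$. Then

$$
\sum_rh_rx_r\le B,\qquad\varphi_r\le64x_r. \tag{5}
$$

*Step 1: few levels are cheap.* For $\theta>0$ and an integer $\ell\ge1$, let

$$
\mathcal R=\{r:\theta<\varphi_r\le2\theta,\ x_r\le2\ell\theta\}.
$$

We claim that $|\mathcal R|\le e^{C\ell}$. Let $r_0=\min\mathcal R$ and $k=i(r_0)$. Let $\nu^+$ be ν with $\nu_k$ replaced by $\nu_o$.

Take $r\in\mathcal R$ with $r\ge r_0+8$, and write $i=i(r)$, $t=t_i$ and $a=2^{-14}$. Then $at>t_k$, so $\varphi(at)\le2\theta$. Lemma B.1 gives

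$$
m_i(t)\ge\theta t/64,\qquad m_i(at)\le64\,at\,\varphi(at)\le\theta t/128.
$$

Hence $P_\nu(N_i>at)\ge\theta/128$. By Markov's inequality, $P_\nu(N_i>512\ell t)\le\theta/256$. The interval $I_r=(at,512\ell t]$ therefore satisfies $P_\nu(N_i\in I_r)\ge\theta/256$.

Now change the means of arms $(i,k)$ to $(\nu_o,\nu_i)$. The result is $\nu^+$ with $i$ and $k$ exchanged. Since $|\nu_k-\nu_i|\le2|\nu_k-\nu_o|$, the divergence is at most $(x_r+4x_{r_0})/2\le5\ell\theta$. By symmetry and (3),

$$
P_{\nu^+}(N_k\in I_r)\ge\frac\theta{256}e^{-1-1280\ell}.
$$

Comparing ν directly with $\nu^+$ in (3) gives $P_{\nu^+}(N_k>t_k)\le3x_{r_0}\le6\ell\theta$. All the intervals $I_r$ lie above $t_k$, and each number belongs to at most $15\ell$ of them. Summing over $r$ proves the claim.

Grouping levels by $\ell=\lceil x_r/\varphi_r\rceil$ now gives a universal $C_1$ such that, for every $\theta>0$,

$$
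\sum_{r:\ \theta<\varphi_r\le2\theta}e^{-C_1(1+x_r/\varphi_r)}\le1. \tag{6}
$$

*Step 2: choosing weights.* Let $F(n)=P_\nu(N_o\ge n)$. Fix $n\ge1$ with $F(n)>0$, and put $R=r(n)$. Every level $r<R$ under consideration has $\varphi_r\ge F(n)$. Set

$$
q_R=\tfrac12,\qquad q_r=\frac{F(n)}{8\varphi_r}e^{-C_1(1+x_r/\varphi_r)}\quad(r<R).
$$

Applying (6) with $\theta=2^{s-1}F(n)$ for $s=0,1,\dots$ shows that these weights sum to at most one. Each $\min\{n,t_i\}$ either has level $R$, or equals $t_i$ and has a lower level. So (2) gives

$$
\omega(n)\le2\sum_i\min\{n,t_i\}+\sum_{r:\ \varphi_r\ge F(n)}h_r\Big(C+C\frac{x_r}{\varphi_r}+\log\frac{\varphi_r}{F(n)}\Big).
$$

Take $n=N_o$. Each term of the last sum, including its indicator, is nonincreasing in $F(N_o)$. Also $P(F(N_o)\le y)\le y$ for all $y$. Replacing $F(N_o)$ by a uniform variable therefore bounds the expectation of term $r$ by $Ch_r(\varphi_r+x_r)$. Conclude with (4) and (5). ∎

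### B.2 Good Arms and Sorting

**Lemma B.3.** Suppose that on $\nu\in(0,1]^K$ the truncated algorithm returns the correct set $S$ with probability at least $0.6$. Let $I$ be a set of arms whose means lie on one side of θ, with $t_i=(\nu_i-\theta)^{-2}\in[1,\infty)$. Suppose that moving any one arm of $I$ slightly past θ makes $S$ wrong. Then $B\ge c\,\Psi_\delta((t_i)_{i\in I})$.

*Proof.* Let $E$ be the event that $S$ is returned. If arm $i\in I$ is moved to θ, then $E$ has probability at most δ by continuity. By (3),

$$
\frac{\mathbb EN_i}{2t_i}\ge0.6\log\tfrac1\delta-\log2\ge\tfrac14\log\tfrac1\delta .
$$

Summing gives $B\ge H(t)\log(1/\delta)/2$.

Let $o\in I$ maximize $t_i$. The event $E\cap\{N_o\le t_o/10\}$ is determined by a history containing at most $t_o/10$ rewards of arm $o$. Moving $o$ to θ bounds its probability under ν by $\delta+\sqrt{1/40}<0.3$. Hence $P_\nu(N_o>t_o/10)\ge0.3$. On this event, $t_i\le10\min\{N_o,(\nu_i-\nu_o)^{-2}\}$ for all $i\in I$. Lemmas A.1 and B.2 give $\Phi(t)\le CB$. ∎

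*Proof of Theorem 2.3.* Let $g\ge2$. Apply Lemma B.3 with $I=\{2,\dots,g\}$ and $\theta=f(\mu_1)$, where the moved arm becomes bad. Apply it again with $I=\{1,\dots,g-1\}$ and $\theta=f^{-1}(\mu_g)$, where arm $g$ becomes bad. The omitted entries $a_1^-$ and $a_g^+$ are the smallest in their vectors, so Lemma A.1 restores them at a constant factor. ∎

*Proof of Theorem 2.4.* We show that $\mathbb EN_i\ge cb_i$ for a good arm $i$. For a bad arm, replace the returned set by its complement.

Fix $m$, and put $\Delta=\mu_i-\mu_{g+m}$, $M=\lfloor m^{1/3}\rfloor$ and $n=\lfloor4\mathbb EN_i\rfloor$. The arms $g+1,\dots,g+m$ contain $M^2$ disjoint blocks of $M$ consecutive arms. The means of some block $Z$ therefore span at most $\Delta/M^2$.

Let $E$ be the event that $N_i\le n$ and the returned set meets $Z\cup\{i\}$ exactly in $\{i\}$. Then $P_\mu(E)\ge0.8-0.25=0.55$. Alter the environment so that the first $n$ rewards of every arm in $Z\cup\{i\}$ have one common mean, chosen from the means in $Z$. The divergence is at most $\frac n2(\Delta^2+M\Delta^2/M^4)\le n\Delta^2$.

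We claim that $E$ has probability at most $1/(M+1)$ in the altered environment. By symmetry, we may assign these $M+1$ arms uniformly at random to their labels. Reveal the identity of a label when it is selected for the $(n+1)$-th time. Until $i$ is revealed, it is conditionally uniform among the unrevealed labels. Hence

$$
\frac{\mathbf 1\{i\text{ is unrevealed}\}}{\text{number of unrevealed labels}},
$$

with $0/0=0$, is a supermartingale that starts at $1/(M+1)$. Its final value bounds the conditional probability of $E$, which proves the claim.

It follows that $n\Delta^2\ge\mathrm{kl}(0.55,\frac1{M+1})\ge c\log(M+1)\ge\frac c3\log(1+m)$. Maximize over $m$ and sum over $i$. ∎

### B.3 The Joint Bound

**Lemma B.4 (Hidden witnesses).** Let $Z_1,\dots,Z_k$ be disjoint sets of arms that have mean γ under ν, with sizes $z_j\ge1$. Obtain $\nu'$ by raising one arm of each $Z_j$ by $y_j>0$. Let $N$ have the common law under ν of the pull counts of these arms, and put

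$$
\xi=\sum_{j=1}^k\mathbb E\Big[\min\{1,Ny_j^2\}^2+\frac{\min\{1,Ny_j^2\}}{z_j}\Big].
$$

There is a universal $\xi_0>0$ such that, if $\xi\le\xi_0$, every event $E$ that is invariant under relabeling satisfies $P_{\nu'}(E)\le P_\nu(E)+0.1$.

*Proof.* Realize the reward noise of each arm $i$ as the unit increments of an independent Brownian motion $W_i$. For $i\in Z_j$, put $L_i(u)=\exp(y_jW_i(u)-y_j^2u/2)$.

Choosing each raised arm uniformly in its set does not change the probability of $E$. The resulting mixture has density

$$
\Lambda=\prod_j\frac1{z_j}\sum_{i\in Z_j}L_i(N_i)
$$

with respect to $P_\nu$. It suffices to prove $\mathbb E_\nu(1-\Lambda)^+\le0.1$.

For $i\in Z_j$, let $\eta_i=\min\{y_j^{-2},\inf\{u:y_jW_i(u)=1\}\}$. Then $L_i\le e$ up to time $\eta_i$. With $X_i=L_i(N_i\wedge\eta_i)-1$, we have

$$
L_i(N_i)\ge1+X_i-e\,\mathbf 1\{N_i>\eta_i\}.
$$

Conditionally on the other paths and on the algorithm's randomness, $N_i$ is a stopping time for $W_i$. Itô's isometry and the Burkholder–Davis–Gundy inequality therefore give

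$$
\mathbb EX_i^2\le e^2\,\mathbb E\min\{1,Ny_j^2\},
$$

$$
P(N_i>\eta_i)\le P(N>y_j^{-2})+Cy_j^4\,\mathbb E(N\wedge y_j^{-2})^2\le C\,\mathbb E\min\{1,Ny_j^2\}^2.
$$

Let each pull reveal one more unit of the pulled arm's path. The $X_i$ are then final values of bounded mean-zero martingales, only one of which moves at each pull. Hence they are orthogonal.

Put $U_j=z_j^{-1}\sum_{i\in Z_j}X_i$ and $V_j=e\,z_j^{-1}\sum_{i\in Z_j}\mathbf 1\{N_i>\eta_i\}$. Then

$$
\mathbb E\Big(\sum_jU_j\Big)^2=\mathbb E\sum_jU_j^2\le e^2\xi,\qquad\mathbb E\sum_jV_j\le C\xi .
$$

For small $\xi_0$, with probability at least $0.95$ we have $\sum U_j^2\le10^{-4}$, $|\sum U_j|\le0.01$ and $\sum V_j\le0.01$. On this event, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\Lambda\ge\prod_j(1+U_j-V_j)\ge0.95$. ∎

**Lemma B.5.** Let $J\in\mathcal W$, and let $\mu^J$ be μ with its top $J$ means lowered to γ. Put $B^*=\min_{j\le J}\Phi(w^j)/j$. If $B\le cB^*$ for a small enough $c$, then $P_{\mu^J}(\tau\le B)\ge P_\mu(\tau\le B)-0.2$.

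*Proof.* Let $J'=\lfloor J/2\rfloor$, and let $\bar\mu$ be μ with only the arms $J'+1,\dots,J$ lowered to γ. Put $s_j=\Delta_j^{-2}$. Define $Q(0)=0$ and

$$
Q(n)=\Phi\big((\min\{n,((\gamma-\mu_i)^+)^{-2}\})_{i\le K}\big)\qquad(n\ge1),
$$

so that $Q(s_j)=\Phi(w^j)$.

Let ν be $\bar\mu$ or $\mu^J$. Apply Lemma B.2 with $o=J$, and set $n=\min\{N_J,s_J\}$. Map each index $i>J$ to itself, and map $\{1,\dots,J\}$ at most two-to-one into $\{J'+1,\dots,J\}$. Under this map, the entries defining $Q(n)$ are at most those defining $\omega(N_J)$. Here we use that $(\mu_i-\gamma)^{-2}\ge s_J$ when $i>J$ and $\mu_i\ge\gamma$. By Lemma A.1,

$$
\mathbb E_\nu Q(n)\le CB. \tag{7}
$$

Suppose that $j\le J$, $n\ge1$ and $u\ge\max\{n,s_j\}$. Then $jB^*\le Q(s_j)\le64(u/n)Q(n)$ by Lemma A.1. This has two consequences:

$$
\min\{1,n/s_j\}\le\frac{64\,Q(n)}{jB^*},
$$

$$
\sum_{j\le J}\min\{1,n/s_j\}^2=\int_n^\infty\#\{j\le J:s_j\le u\}\frac{2n^2}{u^3}\,du\le\frac{128\,Q(n)}{B^*}.
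$$

For $j\le J$ we have $\min\{1,n/s_j\}=\min\{1,N_J\Delta_j^2\}$. By (7), any application of Lemma B.4 that restores witnesses $j\in I\subseteq\{1,\dots,J\}$ to ν therefore has

$$
\xi\le\frac{CB}{B^*}\Big(1+\sum_{j\in I}\frac1{jz_j}\Big).
$$

We apply that lemma twice.

- To pass from $\bar\mu$ to μ, take $I=\{J'+1,\dots,J\}$ and $z_j=1$. The sum is at most $1$.
- To pass from $\mu^J$ to a relabeling of $\bar\mu$, take $I=\{1,\dots,J'\}$ and $z_j=\lfloor\sqrt{J'/j}\rfloor$. These sets fit among the lowered arms, because $\sum z_j\le2J'\le J$. The sum is at most $4$.

In both cases $\xi\le\xi_0$ when $c$ is small. ∎

*Proof of Theorem 2.5.* Suppose that $B\le c\,T_{\rm joint}$ for a small $c$. Let $J$ be the largest $j\in\mathcal W$ with $\Psi_\delta(d^j)\le T_{\rm joint}/128$. If there is none, put $J=0$ and $\mu^0=\mu$.

For $j\le J$ we have $d^j\le d^J$ entrywise. Lemma A.1 gives $\Psi_\delta(d^j)\le T_{\rm joint}/2$, and hence $\Phi(w^j)/j\ge T_{\rm joint}/2$. By Lemma B.5, the truncated algorithm answers correctly on $\mu^J$ with probability at least $0.9-0.2-\delta\ge0.6$.

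If $J=|\mathcal W|$, the largest mean of $\mu^J$ is γ, and arm $g+1$ lies exactly on the threshold. Lowering that arm by any amount changes the answer. By continuity, the probability just bounded is at most δ, a contradiction.

Otherwise the largest mean of $\mu^J$ is $\mu_{J+1}>\gamma$. Apply Lemma B.3 to $\mu^J$ with $I=\{g+1,\dots,K\}$ and $\theta=f(\mu_{J+1})$. It gives $CB\ge\Psi_\delta(d^{J+1})>T_{\rm joint}/128$, again a contradiction for small $c$. ∎

*Proof of Theorem 2.6.* Put $\gamma=3/4$ and $n=K-1$. Let ν have $n$ arms at γ and one arm at $f(\gamma)$. For integers $0\le s\le\frac12\log_2n$, obtain $\mu^{(s)}$ by raising $2^s$ of the $n$ arms by $2^{-s/2}/K$. All arms are good under ν, and exactly $n$ are good under $\mu^{(s)}$.

On $\mu^{(s)}$ we have $T_{\rm good}+T_{\rm sort}\le CK\log(1/\delta)$. The choice $j=2^s$ gives $T_{\rm joint}\le C(2^sK^2\log(1/\delta)+K^3)$. Theorem 3.1 therefore gives $\mathcal L(\mu^{(s)},\delta)\le CK^3$.

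Let $L$ be the algorithm's largest averaged cost on these instances, and take $B=\lfloor10L\rfloor$. The event that the truncated run returns $n$ arms has probability at least $0.8$ under each $\mu^{(s)}$, and at most $0.1$ under ν. So Lemma B.4, with $2^s$ sets of size $\lfloor n/2^s\rfloor$, must have $\xi>\xi_0$ for every $s$. Write $x=N/K^2$ and sum over $s$:

$$
\frac{\xi_0}2\log_2n\le\mathbb E\sum_s\Big[2^s\min\{1,x2^{-s}\}^2+\frac{2^{s+1}x}n\Big]\le8\,\mathbb Ex\le\frac{8B}{nK^2}.
$$

The last step uses $\mathbb E_\nu N\le B/n$, which holds by symmetry. Thus $L\ge cK^3\log K$. ∎

## C Analysis for AWF

### C.1 Finding a Witness

The routine $\mathrm{Search}(n,B)$ returns an arbitrary arm if $n>B$. Otherwise it draws $n$ arms uniformly with replacement and treats them as distinct *copies*, which form $S_0$. For $r=0,1,\dots$, it puts $c_r=4^r|S_r|$ and proceeds as follows.

1. If $c_r>B$ or $\sum_{s\le r}c_s\log(eB/c_s)>B$, return $\mathrm{ME}(S_r,2^{-r}/4)$.
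2. Choose a leader by $\mathrm{ME}(S_r,2^{-r}/4)$.
3. Draw $\lceil320\cdot4^r\log(eB/c_r)\rceil$ fresh samples from each copy. Form $S_{r+1}$ by dropping the copies whose average is more than $2^{-r}/2$ below the leader's.

The leader is never dropped, so the routine terminates. Its last level has $c_r\le4B$, so it always uses at most $CB$ pulls.

**Lemma C.1.** Let $\lambda_1\ge\dots\ge\lambda_K$ be any means, let $\Delta\in(0,1]$, and let $t_i\ge\max\{1,\max\{\Delta,\lambda_j-\lambda_i\}^{-2}\}$ for all $i$. If $4K/j\le n\le8K/j$ and $B\ge C\Phi(t)/j$, then with probability at least $0.9$ Search returns an arm of mean at least $\lambda_j-\Delta/4$.

*Proof.* We have $n\le B$ because $\Phi(t)\ge K$. Let $*$ be a best copy in $S_0$. Its mean is at least $\lambda_j$ with probability at least $1-e^{-4}$. At an executed level, a Gaussian tail bound shows that $*$ is dropped with conditional probability at most $e^{-5}c_r/B$. These bounds sum to at most $e^{-5}$.

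Let $R$ be the least integer with $2^{-R}\le\Delta$, and put $r_i=r(t_i)$. Let $\tilde c_r=c_r$ if level $r$ is reached, $*\in S_r$, and $*$ has mean at least $\lambda_j$. Let $\tilde c_r=0$ otherwise.

If $r_i<r<R$, then $\lambda_j-\lambda_i>2^{-r}$. Suppose such a level is executed with $\tilde c_r>0$. A copy of arm $i$ then survives only if ME fails or the difference of the two averages errs by $2^{-r}/4$. This has conditional probability at most $0.01+e^{-5}<1/8$. Hence, for $r<R$,

$$
\mathbb E\tilde c_r\le\frac nK\sum_i4^r8^{-(r-r_i-1)^+}\le\frac{8n}K\sum_it_i2^{-|r-r_i|}.
$$

Let $q$ be optimal for $t$ in (2), and put $y_r=\frac16\sum_sq_s2^{-|r-s|}$. Then $\sum_ry_r\le1/2$ and $y_r\ge q_{r_i}2^{-|r-r_i|}/6$. It follows that

$$
\mathbb E\sum_{r<R}\tilde c_r\log(1/y_r)\le C\Phi(t)/j.
$$

By Markov's inequality, this sum is at most $B/2$ with probability at least $0.99$. In that case $\tilde c_r\le B$ for every $r<R$. The inequality $x\log(eB/x)\le x\log(1/y)+By$ then gives $\sum_{r<R}\tilde c_r\log(eB/\tilde c_r)\le B$.

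Outside the three failure events above, Search therefore stops at a level $r\ge R$ with $*$ still present. The final call to ME succeeds with probability at least $0.99$, and the total failure probability is below $0.1$. ∎

For our instance μ, the lemma applies with $\Delta=\Delta_j$ and $t=w^j$.

### C.2 Tuned AWF

**Lemma C.2 (One-sided check).** Given θ, a vector $t$ and $\rho\le1/2$, there is a sequential check of a single arm with two properties. An arm of mean at most θ passes with probability at most ρ. Arms with means at least $\theta+t_i^{-1/2}/4$, one for each $i$, all pass after at most $C\Psi_\rho(t)$ expected pulls in total. The mirror statement holds for checking that a mean is below θ.

*Proof.* Let $q$ be optimal for $t$. For each level with $q_r>0$, use an upward exit with height $\theta+2^{-r-4}$ and period $n_r=\lceil2\cdot4^{r+4}\log(2/(\rho q_r))\rceil$. The arm passes when any exit fires.

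By Lemma A.2, a false pass has probability at most $\sum_r\rho q_r=\rho$. An arm of the second kind with $r(t_i)=r$ exceeds the height of exit $r$ by at least $2^{-r-4}$. It therefore needs at most $2n_r$ expected pulls. Sum over $i$. ∎

**Lemma C.3 (Sorting).** Let $g<K$. There is a procedure that, on every relabeling of μ, returns the good set with probability at least $0.99$ and uses at most $CT$ expected pulls.

*Proof.* Put $\theta=(\mu_g+\mu_{g+1})/2$ and $t_i=(\mu_i-\theta)^{-2}$. Let $t^G$ and $t^B$ be the parts of $t$ for good and bad arms, and let $q$ be optimal for $t^G$. For each level $r$ of $t^G$, use an upward exit with height $\theta+2^{-r-2}$ and period

$$
n_r=\Big\lceil256\Big(4^r\log\frac e{q_r}+\min_{i\le g:\ r(t_i)=r}b_i\Big)\Big\rceil .
$$

Define downward exits from $t^B$ in the same way. Sample each arm until an exit fires, and label the arm good if that exit is upward.

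The bad arm $g+m$ lies below upward exit $r$ by some $y\ge2^{-r-2}$. Moreover, $y\ge(\mu_i-\mu_{g+m})/4$ for every good arm $i$ of level $r$. Thus $n_ry^2/2\ge8\log(e(1+m)/q_r)$. By Lemma A.2, some bad arm is mislabeled with probability at most

$$
\sum_{r,m}2\Big(\frac{q_r}{e(1+m)}\Big)^8<0.001 .
$$

The same bound holds for good arms.

Each arm clears the exit of its own level and side by at least $2^{-r-2}$. The expected cost is therefore at most $C(T_{\rm sort}+\Phi(t^G)+\Phi(t^B))$. We have $t^B\le4d^j$ for every witness $j$. If $g\ge2$ then $t^G\le4a^-$, and if $g=1$ then $\Phi(t^G)\le Cb_1$. Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.1.* The lower bound is Theorems 2.3–2.5. For the upper bound, let $j$ attain $T_{\rm joint}$, and put

$$
u=\tfrac12(\mu_1+f^{-1}(\mu_g)),\qquad v=\gamma+\Delta_j/2 .
$$

Trial ℓ uses $\rho_\ell=\delta/(4\ell^2)$ and is abandoned after $C_3\ell T$ pulls, where $C_3$ is a large universal constant. It proceeds as follows.

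1. If $g=K$, put $\widehat G=\{1,\dots,K\}$. Otherwise obtain a nominee $\hat\jmath$ from Lemma C.1 and a set $\widehat G$ from Lemma C.3. Abandon the trial if $|\widehat G|\ne g$.
2. If $g<K$, check that $\hat\jmath$ is above $v$, using $t=(\Delta_j^{-2})$. Check also that each arm outside $\widehat G$ is below $f(v)$, using $t=d^j$.
3. If $g\ge2$, check that each arm of $\widehat G$ is above $f(u)$, using $t=a^-$, and below $u$, using $t=a^+$.
4. Return $\widehat G$ if all checks pass.

Each check is that of Lemma C.2, with fresh samples and error $\rho_\ell$.

*Correctness.* On an arbitrary instance, suppose that all checked inequalities are true. Then the nominee disqualifies every arm outside $\widehat G$, so $\widehat G$ contains the best arm. If $g=1$, this makes $\widehat G$ correct. If $g\ge2$, the largest mean is below $u$, and every mean in $\widehat G$ is above $f(u)$. So $\widehat G$ is again correct.

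A wrong answer therefore requires the first false check to pass. Conditionally on $\widehat G$ and $\hat\jmath$, this has probability at most $\rho_\ell$. The total error is at most $\delta/2$.

*Cost.* On a relabeling of μ, step 1 without the sample limit gives the correct $\widehat G$ and a nominee of mean at least $v+\Delta_j/4$ with probability at least $0.89$. Since $f$ is affine,

$$
\mu_i-f(u)\ge\tfrac12(a_i^-)^{-1/2},\quad u-\mu_i\ge\tfrac12(a_i^+)^{-1/2}\quad(i\le g),\qquad f(v)-\mu_i\ge\tfrac12(d_i^j)^{-1/2}\quad(i>g).
$$

Also $\Delta_j^{-2}\le d^j_{g+1}$. Given that step 1 succeeds, all checks thus pass within $C\ell T$ expected pulls. Step 1 itself costs at most $CT$ in expectation. By Markov's inequality, each trial returns an answer with probability at least $1/2$. The expected total cost is at most $\sum_\ell2^{1-\ell}C_3\ell T\le CT$.

To ensure stopping on all regular instances, alternate pulls with blind AWF at confidence $\delta/2$, and return the first answer. This at most doubles the cost. ∎

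### C.3 Blind AWF

For a nominee $\hat\jmath$, a number $M\ge K$ and $\rho\le1/2$, we define $\mathrm{Verify}(\hat\jmath,M,\rho)$. Let $C_2$ be a large universal constant and put $r_0=\lfloor\log_4(M/K)\rfloor$. An *estimate at level $r$* averages $\lceil2\cdot4^r\log(16C_2K/\rho)\rceil$ fresh samples and has *weight* $4^r$.

There are two phases. Each runs through $r=r_0,r_0+1,\dots$ until its active set $U$ is empty or its total weight would exceed $C_2M$.

- *Infeasibility phase.* Start with $U=\widehat G=\{1,\dots,K\}$. At level $r$, estimate $\hat\jmath$ and all arms in $U$. Remove $i$ from $U$ if $|\hat\mu_i-f(\hat\mu_{\hat\jmath})|>2^{1-r}$. If this difference is also negative, remove $i$ from $\widehat G$ as well.
- *Feasibility phase.* Start with $U=\widehat G$. At level $r$, estimate all arms in $U$. Remove $i$ from $U$ if $\min\{\hat\mu_i-f(\hat\mu_k),\ \hat\mu_k-f(\hat\mu_i)\}\ge2^{1-r}$ for every other $k\in U$. Return $\widehat G$ if $U$ becomes empty.

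**Lemma C.4.** Verify uses at most $CM\log(K/\rho)$ pulls. Outside an event of probability at most ρ, it returns no wrong answer, on any instance. Outside the same event, it returns an answer on μ provided that $M\ge3M_j$ and that either $g=K$ or $\mu_{\hat\jmath}\ge\mu_j-\Delta_j/2$.

*Proof.* The cost bound follows from the weight limit. Each estimate weighs more than $M/(4K)$, so there are at most $8C_2K$ estimates. With probability at least $1-\rho$, every level-$r$ estimate is accurate to within $2^{-r}$. Assume this event, and recall that $f$ has slope in $[1/2,1]$.

Every arm removed from $\widehat G$ is then bad, so $\widehat G$ contains the best arm. Suppose that the second phase finishes, and consider two arms of $\widehat G$. When the first of them left $U$, the rule established that neither disqualifies the other. Hence every arm of $\widehat G$ is good.

For the last claim, an arm with $|\mu_i-f(\mu_{\hat\jmath})|=y$ leaves the first phase by the first level with $2^{2-r}<y$. It uses weight $O(4^{r_0}+y^{-2})$. Bad arms have $y^{-2}\le4d_i^j$, and good arms have $y^{-2}\le a_i^-$ when $g\ge2$. Until the last bad arm leaves, the nominee uses no more weight than that arm. The same holds for the only good arm when $g=1$. All bad arms are therefore removed within weight $O(M)$.

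In the second phase, arm $i$ leaves once $2^{2-r}\le\min\{\mu_i-f(\mu_1),\ \mu_g-f(\mu_i)\}$, or immediately if $g=1$. For $g\ge2$ it uses weight $O(4^{r_0}+a_i^-+a_i^+)$. The total is again $O(M)$, so a large $C_2$ suffices. ∎

*Proof of Theorem 3.2.* Let $k=\lceil\log_2K\rceil+1$. Trial ℓ uses

$$
\rho_\ell=\frac\delta{2\ell^2},\qquad B=\frac{2^\ell}k,\qquad M=\frac{2^\ell}{\log(K/\rho_\ell)},
$$

and is skipped if $M<K$. It runs $\mathrm{Search}(4\cdot2^s,B)$ for $s=0,\dots,k-1$. It selects $\hat\jmath$ from the $k$ outputs by ME with accuracy $B^{-1/2}$, and then calls $\mathrm{Verify}(\hat\jmath,M,\rho_\ell)$. The trial costs at most $C2^\ell$ pulls, and the total error probability is at most $\sum_\ell\rho_\ell\le\delta$.

Fix a witness $j$, and suppose that $B\ge C\Phi(w^j)/j$ and $M\ge3M_j$. One of the searches satisfies Lemma C.1. Since $\Phi(w^j)\ge j/\Delta_j^2$, we also have $B^{-1/2}\le\Delta_j/4$. So $\mu_{\hat\jmath}\ge\mu_j-\Delta_j/2$ with probability at least $0.89$. By Lemma C.4, the trial returns an answer with probability at least $0.8$. When $g=K$, only the condition on $M$ is needed.

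Both $B$ and $M$ increase with ℓ. The two conditions therefore hold from some $\ell_0$ on, where $2^{\ell_0}$ is at most a constant times the expression minimized in the theorem. The expected cost is at most $C2^{\ell_0}\sum_{s\ge0}(2\cdot0.2)^s\le C2^{\ell_0}$, which proves the bound. The final inequality of the theorem follows by choosing the $j$ that attains $T_{\rm joint}$ and applying Theorems 2.3–2.5.

On a regular instance outside $(0,1]^K$, the same argument applies with $j=1$, with $\min\{1,\Delta_1\}$ in place of $\Delta_1$, and with all inverse squared gaps rounded up to at least one. Every sufficiently late trial then answers with probability at least $0.8$, so the algorithm stops almost surely. ∎
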